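# Gaussian Bayesian network comparisons with hidden nodes: how many does it take to erase a difference?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian Bayesian networks are called identical when they share their edges and coefficients, while their noise variances may differ. We ask how many unmeasured nodes must be allowed before no test can tell differential networks from margins of identical ones. For $K\ge2$ populations and $p\ge2$ observed nodes, $\lceil (K-1)p/2\rceil$ hidden nodes always suffice. This many are needed on a nonempty open set, whether or not the graph ordering is known.

We then consider two networks with a common ordering that differ in one edge, whose parent node has $m$ ancestors, counting itself. For every graph and almost every choice of coefficients and variances, the number needed is the least $h$ with $h(h+1)/2\ge m$ if the ordering is known. It lies between $\sqrt{2m}/3-1$ and $\lceil\sqrt{2m}\rceil$ if the ordering is unknown. These lower bounds rest on the positivity of variances: for such a pair, polynomial equality constraints cannot exclude even two hidden nodes.

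**Keywords:** Differential Gaussian Bayesian network; Hidden variables; Ordering; Simultaneous diagonalization; Testability

## 1. Introduction

### 1.1. A comparison based on 23 methylation sites

Zhang et al. (2021) compared Gaussian Bayesian networks on 23 DNA methylation sites between subjects with and without exposure to smoking in utero. In their model, two networks are identical if they have the same edges and coefficients, and differential otherwise. Each population keeps its own noise variances, and the graph ordering is unknown. They reported a posterior probability of 0.99 for differential networks.

The 23 sites belong to a much larger system, and identical networks need not stay identical when nodes are left out. Suppose that $X_1=U+\epsilon_1$ and $X_2=U+\epsilon_2$ in both populations, with $U$ unmeasured. If only the variance of $U$ changes, so does the regression coefficient of either observed node on the other. The full networks are identical, yet the observed networks are differential in both orderings.

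How many unmeasured nodes would it take to explain a given difference in this way? That number measures how far a finding of differential networks depends on having measured every relevant node.

### 1.2. Literature review

Methods that estimate the difference between two directed networks, such as those of Wang et al. (2018) and Bystrova and Devijver (2026), assume that there are no hidden common causes.

Another line of work allows confounding and takes equality of the coefficients as an assumption. Rothenhäusler et al. (2015) identify the common coefficients from at least three environments. Taeb et al. (2021) explain why two environments do not identify the graph when the number of hidden variables is unrestricted. Under targeted interventions and arbitrary error correlations, Li (2026) determines when models that lack a given edge can approximate the observed covariances. These works concern what can be learned when the coefficients are equal. Our question is when that equality can be refuted.

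The classical count of hidden variables is the bound of Ledermann (1937) for factor analysis, which has one population and no edges between observed nodes. In matrix theory, the closest work is that of Wang and Jiang (2021). They ask when quadratic forms become simultaneously diagonalizable after a small perturbation or after dimensions are added. Our problem also requires nonnegative weights and a triangular pattern. We know of no earlier solution to it.

In this article we find the exact worst-case number of hidden nodes for any number of populations. For two networks that differ at a bounded number of nodes, we prove a square-root law that holds on every graph for almost all parameter values. Section 2 gives the model and the results, Section 3 gives examples, and Section 4 discusses the findings. Proofs are in the appendices.

## 2. Methodology

### 2.1. The model

In population $g=1,\dots,K$, the $p$ observed nodes form a vector $X\sim N(0,\Sigma_g)$ with $\Sigma_g$ positive definite. Write $\Sigma=(\Sigma_1,\dots,\Sigma_K)$. Gaussian Bayesian networks with graph ordering $O$ are systems

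$$X=B_gX+\epsilon, \tag{1}$$

where $B_g$ is strictly lower triangular in the ordering $O$. The $\epsilon_j$ are independent centered normal variables with variances $\sigma^2_{g(j)}>0$. Column $l$ of $(I-B_g)^{-1}$ lists the *total effects* of node $l$. The networks are identical if $B_1=\dots=B_K$.

Now take identical networks on $p+h$ nodes, of which $h$ are hidden. Hidden nodes may occupy any positions, and every noise variance may depend on $g$. Let $\mathcal N_h(O)$ be the set of observed tuples $\Sigma$ that arise when the observed nodes appear in the order $O$. Put $\mathcal N_h=\bigcup_O\mathcal N_h(O)$. For $K=2$, the set $\mathcal N_0$ is the hypothesis of identical networks in Zhang et al. (2021).

With a bar denoting closure, define

$$h_O(\Sigma)=\min\{h:\Sigma\in\overline{\mathcal N}_h(O)\},\qquad h^*(\Sigma)=\min_O h_O(\Sigma).$$

These are the numbers of hidden nodes needed when the ordering is known and unknown, respectively.

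### 2.2. Testability and a representation

The closure is used because it determines what data can refute.

**Proposition 1.** *Consider tests of $\mathcal N_h$ at level $\alpha\in(0,1)$, based on independent samples from the $K$ populations. If $h^*(\Sigma)\le h$, every such test has power at most $\alpha$ at $\Sigma$, for all sample sizes. There is such a test whose power tends to one at every $\Sigma$ with $h^*(\Sigma)>h$ as all sample sizes grow. The same holds for $\mathcal N_h(O)$ and $h_O$.*

The argument is standard, and Li (2026) uses it for the hypothesis of a missing edge.

Let $S_t$ be the set of the first $t$ nodes of $O$. We say that a vector *meets* a set of nodes if it has a nonzero entry there.

**Lemma 1.** *A tuple of positive semidefinite matrices lies in $\overline{\mathcal N}_h(O)$ if and only if*

$$\Sigma_g=\sum_a w_{ga}v_av_a^T,\qquad w_{ga}\ge0,\quad g=1,\dots,K, \tag{2}$$

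*where, for each $t=1,\dots,p$, at most $t+h$ of the vectors $v_a$ meet $S_t$.*

Both statements are proved in Appendix I. We also use two standard facts (see Horn and Johnson, 2013).

- **(F1)** Two positive semidefinite matrices supported on a set of $r$ coordinates are nonnegative combinations of the same $r$ matrices $vv^T$, with each $v$ supported on that set. This is simultaneous diagonalization by congruence.
- **(F2)** A positive semidefinite matrix of rank $r$ is a sum of $r$ matrices $vv^T$ whose vectors have their first nonzero entries in distinct positions. This is the Cholesky factorization.

### 2.3. Arbitrary networks

**Proposition 2.** *Assume $p\ge2$ and $K\ge2$.*

*(a) For every $\Sigma$ and every ordering $O$, $\;h_O(\Sigma)\le\lceil (K-1)p/2\rceil$.*

*(b) On a nonempty open set of positive definite tuples, $h^*(\Sigma)=\lceil (K-1)p/2\rceil$.*

*(c) If $K=2$, then $h^*(\Sigma)\ge\lfloor p/2\rfloor$ for almost every $\Sigma$.*

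The proof is in Appendix II. Together with Proposition 1, it shows that identity of networks can be tested against some alternative exactly when fewer than $(K-1)p/2$ hidden nodes are allowed.

Counting parameters does not give this threshold. Representation (2) has $h(p-1)+p(p-1)/2+K(p+h)$ parameters. Comparison with $Kp(p+1)/2$ gives only

$$h\ge \frac{(K-1)p(p-1)}{2(p+K-1)},$$

which stays bounded as $K$ grows.

### 2.4. Networks that differ at few nodes

Now let $K=2$, and let both populations follow (1) on the observed nodes with a common ordering $O$.

Call a node *changed* if its rows in $B_1$ and $B_2$ differ. Let $J$ be the set of changed nodes, and assume $k=|J|\ge1$. Call a node outside $J$ *affected* if its total effects differ between the populations, and let $m$ be the number of affected nodes.

To identify these nodes, put $\xi=(I-B_1)X$. Then

$$\xi=\epsilon\ \text{ in population 1},\qquad \xi=(I+C)\epsilon\ \text{ in population 2},\qquad C=(B_2-B_1)(I-B_2)^{-1}. \tag{3}$$

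The matrix $C$ is strictly lower triangular, and its rows outside $J$ vanish. A node $l\notin J$ is affected exactly when column $l$ of $C$ is nonzero.

If only the edge $i\to j$ changes, the affected nodes are those with a nonzero total effect on $i$. For almost all coefficients, these are $i$ and its ancestors.

Put $M=(\Sigma_1+\Sigma_2)^{-1}\Sigma_2$, and write $M[R,S]$ for the submatrix with rows $R$ and columns $S$.

**Proposition 3.** *In this setting, consider two assumptions:*

1) *the ratios $\sigma^2_{2(l)}/\sigma^2_{1(l)}$, $l\notin J$, are distinct;*
2) *$\operatorname{rank}M[S^c,S]\ge\operatorname{rank}B_1[S\setminus J,S^c]$ for every set of nodes $S$.*

*(a) Without either assumption, $h^*\le h_O\le\lceil\sqrt{2km}\rceil+2k-2$.*

*(b) If $k=1$ and 1) holds, then*

$$h_O=\min\{h:\ h(h+1)/2\ge m\}.$$

*(c) If 1) and 2) hold, then*

$$h^*>\tfrac13\sqrt{2m}-k.$$

*(d) Fix two graphs with a common ordering, and a set of common edges on which the coefficients are required to agree. Then 1) and 2) hold for Lebesgue-almost every value of the free coefficients and the variances.*

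The upper bounds are proved in Appendix III, and the rest in Appendix IV. Assumption 2) excludes cancellations, in the manner of a faithfulness condition.

There is no restriction on the degrees of the graphs or on the size of the change. In part (c), the competing identical networks may have any graph and any ordering. For one changed node and almost all parameters, ignorance of the ordering thus lowers the number of hidden nodes by a factor of at most $3+o(1)$ as $m\to\infty$.

## 3. Examples

**One changed edge can be harder to erase than many.** Take the chain $1\to2\to\dots\to p$ and change its last edge. For almost all parameters $m=p-1$, so $h^*$ is of order $\sqrt p$.

In contrast, take a graph of $p/2$ disjoint edges and change all of them. Order the nodes pair by pair and apply (F1) to each pair. Lemma 1 gives $h^*\le1$.

**Population-specific variances are essential.** Let $k=1$ with changed node $j$, and suppose that all affected nodes have the same variance ratio. Then $h_O\le2$, however large $m$ is.

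To see this, put $\eta=\sum_l C_{jl}\epsilon_l$ in (3). Write the vector of affected noises as $\gamma\eta+\epsilon'$, with $\epsilon'$ independent of $\eta$. The vector $\gamma$ is the same in both populations, and the two covariance matrices of $\epsilon'$ are proportional. By (F2), $\epsilon'$ and the remaining noises contribute to $\xi$ through vectors with distinct first positions. The variable $\eta$ adds only $\gamma$ and $\gamma+e_j$, where $e_j$ is the $j$th coordinate vector. Passing from $\xi$ to $X$ preserves first positions, so Lemma 1 applies with $h=2$.

**Equality constraints miss the square-root law.** Let $k=1$ again, with arbitrary variances. By (3), the covariance of $\xi$ is diagonal in population 1. In population 2 it is a positive diagonal matrix plus

$$ce_j^T+e_jc^T=\tfrac12(c+e_j)(c+e_j)^T-\tfrac12(c-e_j)(c-e_j)^T$$

for some vector $c$. So $\Sigma$ has the form (2) with $h=2$, except that one weight is negative.

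A polynomial that vanishes for all nonnegative weights vanishes for all real weights. Hence every polynomial that vanishes on $\mathcal N_2$ also vanishes at $\Sigma$. No vanishing minor or other polynomial equation can exclude two hidden nodes, although $h^*$ can be arbitrarily large.

## 4. Summary and Discussion

We measured the robustness of a network difference by the number of hidden nodes needed to erase it. With two populations and 23 sites, as in Zhang et al. (2021), 12 hidden nodes make identity irrefutable at any sample size. For almost every pair of covariance matrices, 10 do not suffice.

If the networks differ in only one edge, then for almost all parameters the answer is governed by the number of nodes upstream of that edge. Their unequal variance ratios, which are nuisance parameters in the original comparison, are what makes the change hard to explain away.

The results have three limitations.

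- The upper bounds allow limits in which coefficients grow or variances vanish, so prior bounds on the parameters could raise the number needed. The lower bounds remain valid under any such restriction.
- Proposition 1 gives consistency but no sample size. A pair outside $\overline{\mathcal N}_h$ may still be very close to it.
- We have not determined the sharp constant in Proposition 3(c), or the correct dependence on $k$ when $k$ grows.

## Appendix I. Proofs for Section 2.2 and an operator form

**Proof of Proposition 1.** If positive definite tuples converge to a positive definite $\Sigma$, the laws of the samples converge in total variation. The bound $\alpha$ on the rejection probability therefore extends to the positive definite points of $\overline{\mathcal N}_h$.

For the second claim, let $\hat\Sigma_g$ be the sample covariance matrices. The law of

$$\max_g\|\Sigma_g^{-1/2}\hat\Sigma_g\Sigma_g^{-1/2}-I\|$$

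does not depend on $\Sigma$, and its $1-\alpha$ quantile tends to zero. Inverting this statistic gives a confidence region that shrinks to $\Sigma$ in probability. Reject when the region misses $\mathcal N_h$. This test has level $\alpha$ and is consistent outside $\overline{\mathcal N}_h$. The same argument applies to $\mathcal N_h(O)$. □

**Proof of Lemma 1.** Sort the vectors by their first nonzero positions and pad the list with zero vectors. The condition then says that (2) holds with $p+h$ vectors, where $v_{h+t}$ vanishes on $S_{t-1}$ for each $t$.

The set of such tuples is closed. Indeed, we may take every $v_a$ to have unit length, allowing zero weights, and then $w_{ga}\le\operatorname{tr}\Sigma_g$. The set also contains $\mathcal N_h(O)$: let $v_a$ list the total effects of node $a$ on the observed nodes, and let $w_{ga}$ be its noise variance.

Conversely, perturb such a representation so that all weights are positive and the $t$th entry of each $v_{h+t}$ is nonzero. After rescaling, $L=(v_{h+1},\dots,v_{h+p})$ is unit lower triangular. Put $\Lambda=(v_1,\dots,v_h)$. The equations

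$$X=(I-L^{-1})X+L^{-1}\Lambda U+\epsilon,$$

with $h$ hidden root nodes $U$ and noise variances $w_{ga}$, define identical networks with the perturbed covariances. □

The reduction to hidden roots is familiar from Hoyer et al. (2008). The next lemma is a finite form of Naimark's dilation. Its rank bound is of the kind used for state dimensions in linear systems (Dewilde and van der Veen, 1998).

**Lemma 2.** *Let $(\Sigma_1,\Sigma_2)\in\overline{\mathcal N}_h(O')$ be positive definite, where $O'$ is any ordering. There are $N\le p+h$, a symmetric operator $T$ on $\mathbb R^N$, and an injective linear map $\iota:\mathbb R^p\to\mathbb R^N$ such that*

$$\langle\iota f,\iota f'\rangle=f^T(\Sigma_1+\Sigma_2)f',\qquad \langle\iota f,T\iota f'\rangle=f^T\Sigma_2f'. \tag{4}$$

*For the initial segments $S$ of $O'$ there are nested $T$-invariant subspaces $V(S)\supseteq\iota(\mathbb R^S)$ with $\dim V(S)\le|S|+h$. Moreover, for these $S$,*

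$$\operatorname{rank}M[S^c,S]\le h. \tag{5}$$

*Proof.* In (2), discard zero vectors and vectors with both weights zero. Set

$$(\iota f)_a=\sqrt{w_{1a}+w_{2a}}\;v_a^Tf,\qquad T=\operatorname{diag}\{w_{2a}/(w_{1a}+w_{2a})\}.$$

Then (4) holds, and $\iota$ is injective because $\Sigma_1+\Sigma_2$ is positive definite. Let $V(S)$ be spanned by the coordinate vectors indexed by those $a$ for which $v_a$ meets $S$. These subspaces have the stated properties.

By (4), the orthogonal projection of $T\iota f$ on the range of $\iota$ is $\iota Mf$. The projection of $V(S)$ therefore contains $\iota(\mathbb R^S+M\mathbb R^S)$. This space has dimension $|S|+\operatorname{rank}M[S^c,S]$, which proves (5). □

## Appendix II. Proof of Proposition 2

Put $s=\lfloor p/2\rfloor$ and $r=p-s=\lceil p/2\rceil$.

**Part (a).** First let $K=2$. By (F2), $\Sigma_1=\sum_{t=1}^pc_tc_t^T$, where $c_t$ has its first nonzero entry at position $t$. Apply (F1) to $Q=\sum_{t\le s}c_tc_t^T$ and $\Sigma_2$. The resulting $p$ vectors are linearly independent, so exactly $s$ of them have positive weight in $Q$. Keep those $s$ vectors.

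The other $r$ vectors contribute a matrix of rank $r$ to $\Sigma_2$ alone. Refactor that matrix by (F2). Together with $c_{s+1},\dots,c_p$, this gives a representation (2). The number of its vectors that meet $S_t$ is at most

$$s+\min(t,r)+\max(t-s,0)\le t+r.$$

Hence $h_O\le r$.

For even $K$, treat two populations in this way and pair off the others. By (F1), each further pair adds $p$ vectors, so $h_O\le r+(K-2)p/2$. For odd $K$, apply (F2) to one population and pair off the others, so $h_O\le(K-1)p/2$. Both bounds equal $\lceil(K-1)p/2\rceil$.

**Part (b).** It suffices to find a positive semidefinite tuple for which every representation (2), in every ordering, has $h\ge(K-1)p/2$. Since $\overline{\mathcal N}_h$ is closed, all nearby positive definite tuples then have the same property.

Choose subspaces $U_1,\dots,U_K$ of dimension $r$, in general position with respect to each other and to all coordinate subspaces. We take $\Sigma_g$ with range $U_g$. In a representation (2), discard zero or unused vectors and merge parallel ones. Let $N$ be the number of vectors left. Note that $w_{ga}>0$ forces $v_a\in U_g$.

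*Case 1: $p$ is even.* The $U_g$ intersect pairwise in zero, so $N\ge Kp/2$. No nonzero vector of $U_g$ vanishes on $p/2$ coordinates. All $N$ vectors therefore meet $S_{p/2}$, and $h\ge(K-1)p/2$.

*Case 2: $p=2s+1$ with $s\ge1$.* General position gives the following.

- Any two of the $U_g$ intersect in a line, which we call *shared*. Any three intersect in zero.
- The vectors of $U_g$ that vanish on a given set of $s$ coordinates form a line, which we call *sparse*. No sparse line is shared.
- No nonzero vector of $U_g$ vanishes on $s+1$ coordinates.

We choose $\Sigma_g$ with one further property. Whenever it is a combination of matrices $vv^T$ that uses $b$ shared or sparse lines of $U_g$ and $c$ other lines of $U_g$, we require

$$c+b/2\ge p/2. \tag{6}$$

Almost every positive definite form on $U_g$ has this property. Indeed, (6) is clear if $c\ge r$. Otherwise put $d=r-c\ge1$. The symmetric forms on $U_g$ of rank at most $c$ have codimension $d(d+1)/2$, and there are only finitely many shared or sparse lines. Outside a null set, we must therefore have $b\ge d(d+1)/2\ge2d-1$. This gives $c+b/2\ge r-1/2=p/2$.

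Now count the vectors. Charge a vector on a shared line one half to each of its two subspaces. Charge any other vector fully to the one $U_g$ that contains it. By (6), each subspace is charged at least $p/2$. It is charged at least $p/2+1/2$ if one of its sparse lines is used.

If no sparse line is used, all vectors meet $S_s$, so $h\ge Kp/2-s>(K-1)p/2$. Otherwise $N\ge Kp/2+1/2$. Since all vectors meet $S_{s+1}$,

$$h\ge Kp/2+1/2-(s+1)=(K-1)p/2.$$

**Part (c).** Fix a set $S$ of $s$ nodes. If $\Sigma_1+\Sigma_2=I$, then $M=\Sigma_2$, so $M[S^c,S]$ has rank $s$ for some pair. Its minors are rational functions of $\Sigma$, so it has rank $s$ almost everywhere. There are finitely many sets $S$, and (5) gives $h^*\ge s$ almost everywhere. □

## Appendix III. The upper bounds in Proposition 3

Number the nodes according to $O$. A unit lower triangular matrix preserves the first nonzero position of every vector. By Lemma 1, it therefore suffices to represent the two covariance matrices of $\xi$ in (3).

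The contribution of $\epsilon_l$ to $\xi$ is supported on $l$ and the changed nodes after $l$. Split the affected nodes into consecutive groups of sizes $m_1,m_2,\dots$, and represent the contributions as follows.

- By (F1), the noises of group $\rho$ need at most $m_\rho+k$ vectors. These vanish before the first node of the group.
- By (F1), the noises of the changed nodes need at most $k$ vectors, supported on $J$.
- Each remaining node $l$ needs the single vector $e_l$.

Suppose that $S_t$ contains nodes from exactly $\rho\ge1$ groups. Then it contains all of the first $\rho-1$ groups and at least one node of group $\rho$. The vectors supported on $J$ can meet $S_t$ only if $S_t$ contains a changed node. Hence the number of vectors that meet $S_t$ exceeds $t$ by at most

$$(m_\rho-1)+\rho k+(k-1).$$

If $S_t$ contains no affected node, the excess is at most $k-1$.

So $h$ hidden nodes suffice if we can choose $m_\rho\le h+2-k-\rho k$ for every group. This is possible when

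$$\sum_{\rho\ge1}\max(h+2-k-\rho k,\,0)\ge m.$$

For $k=1$ the sum is $h(h+1)/2$, which gives the upper bound in (b). In general, with $a=h+2-2k\ge0$, the sum is at least

$$\int_0^\infty\max(a-kx,0)\,dx=\frac{a^2}{2k}.$$

Taking $a=\lceil\sqrt{2km}\rceil$ proves (a). □

## Appendix IV. The lower bounds and genericity in Proposition 3

In Lemma 2, the noise of each unchanged node gives a vector $z_l$, and we will see that an affected node cannot give an eigenvector of $T$. The following lemma limits how many of the $z_l$ can fail to be eigenvectors.

**Lemma 3.** *Let $T$ be a symmetric operator on a finite-dimensional Euclidean space. Let $z_1,\dots,z_n$ be nonzero orthogonal vectors, and let $H$ be the orthogonal complement of their span. Suppose that $\lambda_1,\dots,\lambda_n$ are distinct real numbers with*

$$r_l=(T-\lambda_l)z_l\in H\qquad\text{for all }l.$$

*Let $0=V_0\subseteq V_1\subseteq\dots\subseteq V_n$ be $T$-invariant subspaces. Put $Z_t=\operatorname{span}(z_1,\dots,z_t)$ and $A_t=Z_t+V_t$. Assume that, for integers $q,\nu\ge0$ and all $t$,*

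$$\dim V_t\le t+q,\qquad \dim A_t\le\dim V_t+\nu,\qquad \dim(A_t\cap H)\le q.$$

*Then at most $q(q+1)/2+\nu(4q+1)$ of the $r_l$ are nonzero.*

*Proof.* The sequence $\dim(A_t\cap H)$ is nondecreasing and starts at zero. Fix a maximal interval of indices $[s,t]$ on which it has a constant value $d$.

Let $P$ be the orthogonal projection on $V_s^\perp$. It commutes with $T$. Put $Y=PZ_s$, so that $A_s=V_s\oplus Y$ and $\dim Y\le\nu$.

*Step 1. All but at most $\dim Y+\nu$ indices $l\in(s,t]$ satisfy*

$$Pr_l\in(T-\lambda_l)Y. \tag{7}$$

Define $G_i(\lambda)=(T-\lambda)Z_i+V_i$, which increases with $i$. We compare $G_s(\lambda_l)\cap H$ with $G_t(\lambda_l)\cap H$.

We have $G_s(\lambda)=V_s\oplus(T-\lambda)Y$. Thus $\dim G_s(\lambda)=\dim A_s$ unless $Y$ contains an eigenvector of $T$ with eigenvalue $\lambda$. This happens for at most $\dim Y$ of the $\lambda_l$, and we exclude those indices. Since

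$$(T-\lambda)z_i=(\lambda_i-\lambda)z_i+r_i, \tag{8}$$

we also have $G_s(\lambda)+H\subseteq A_s+H$. For the remaining $l$, it follows that

$$\dim(G_s(\lambda_l)\cap H)\ge\dim A_s+\dim H-\dim(A_s+H)=d.$$

Next choose at most $\nu$ of $z_1,\dots,z_t$ that together with $V_t$ span $A_t$, and exclude their indices too. By (8) and the distinctness of the $\lambda_i$, the space $G_t(\lambda_l)+H$ is spanned by $V_t$, $H$, and the $z_i$ with $i\le t$ and $i\ne l$. For the remaining $l$, it therefore equals $A_t+H$. Projecting on $V_t^\perp$ as above shows that $\dim G_t(\lambda_l)\le\dim A_t$. Hence

$$\dim(G_t(\lambda_l)\cap H)\le\dim A_t+\dim H-\dim(A_t+H)=d.$$

The two intersections are nested, so they coincide. The second contains $r_l$. Thus $r_l\in G_s(\lambda_l)$, which gives (7).

*Step 2. Let $D=V_s\cap(Z_s+H)$, and let $W$ be the orthogonal complement of $D$ in $A_s$. At most $\dim W$ indices $l\in(s,t]$ satisfy both (7) and $r_l\neq0$.*

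First we show that $W\cap H=0$. Suppose that $x\in W\cap H$, and write $x=v+z$ with $v\in V_s$ and $z\in Z_s$. Then $v=x-z\in D$. Since $x\perp D$ and $x\perp Z_s$, we get $\|x\|^2=\langle x,v\rangle+\langle x,z\rangle=0$.

For an index $l$ as in the claim, write $Pr_l=(T-\lambda_l)y_l$ with $y_l\in Y$. The vector $u_l=Pz_l-y_l$ is orthogonal to $V_s$ and satisfies $(T-\lambda_l)u_l=0$. Put

$$x_l=z_l-u_l=(I-P)z_l+y_l\in A_s.$$

Because $l>s$, we have $z_l\perp Z_s+H$. Both $z_l$ and $u_l$ are thus orthogonal to $D$, so $x_l\in W$. Also $(T-\lambda_l)x_l=r_l\ne0$, so $x_l\ne0$.

The $x_l$ are linearly independent. Otherwise, take a nontrivial relation $\sum a_lx_l=0$ with the fewest terms. Applying $T$ gives

$$\sum a_l\lambda_lx_l=-\sum a_lr_l\in W\cap H=0.$$

As the $\lambda_l$ are distinct, the two relations combine into a shorter nontrivial one, a contradiction.

*Step 3. Counting.* We have

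$$\dim D=\dim V_s+(s+\dim H)-\dim(A_s+H)=\dim V_s+s-\dim A_s+d,$$

and therefore

$$\dim W=2(\dim A_s-\dim V_s)+(\dim V_s-s)-d\le2\nu+q-d.$$

The interval with $d=0$ has $s=0$ and $Y=W=0$, so it contains at most $\nu$ indices with $r_l\ne0$. An interval with $d\ge1$ contains at most $1+2\nu+(2\nu+q-d)$ such indices, where the first term accounts for $l=s$. The total is at most

$$\nu+\sum_{d=1}^q(q+1-d+4\nu)=\frac{q(q+1)}2+\nu(4q+1).\qquad\square$$

**Application to the networks.** Suppose that $\Sigma\in\overline{\mathcal N}_h(O')$, and take $T$, $\iota$ and $V(S)$ from Lemma 2. For $l\notin J$, let $f_l^T$ be the common $l$th row of $I-B_1$ and $I-B_2$. Then $f_l^TX=\epsilon_l$ in both populations, so for $l,l'\notin J$,

$$f_{l'}^T\Sigma_gf_l=\sigma^2_{g(l)}\mathbf 1\{l=l'\},\qquad \Sigma_gf_l=\sigma^2_{g(l)}(I-B_g)^{-1}e_l. \tag{9}$$

Set

$$z_l=\iota f_l,\qquad \lambda_l=\frac{\sigma^2_{2(l)}}{\sigma^2_{1(l)}+\sigma^2_{2(l)}},\qquad r_l=(T-\lambda_l)z_l.$$

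By (4) and (9), the $z_l$ are nonzero and orthogonal, and each $r_l$ is orthogonal to all of them. Under assumption 1), the $\lambda_l$ are distinct.

If $r_l=0$, then (4) gives $(1-\lambda_l)\Sigma_2f_l=\lambda_l\Sigma_1f_l$. By (9), the total effects of $l$ then agree in the two populations. So $r_l\ne0$ for each of the $m$ affected nodes.

**Part (b).** Take $O'=O$, number the nodes accordingly, and let $j$ be the changed node. All affected nodes precede $j$. Apply Lemma 3 to $z_1,\dots,z_{j-1}$ with $V_t=V(S_t)$.

Here $Z_t\subseteq V_t$. So $A_t=V_t$, and $\dim(A_t\cap H)=\dim V_t-t\le h$. The lemma applies with $q=h$ and $\nu=0$, and gives $m\le h(h+1)/2$. This matches the bound of Appendix III.

**Part (c).** Let $O'$ be arbitrary. Number the unchanged nodes $1,\dots,p-k$ in the order $O'$. For $t\ge1$, let $S$ be the initial segment of $O'$ that ends at the $t$th unchanged node, and put $V_t=V(S)$.

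Since $|S|\le t+k$, we have $\dim V_t\le t+h+k$. Also $\dim H=N-(p-k)\le h+k$. For $l\in S\setminus J$,

$$z_l\equiv-\sum_{i\notin S}(B_1)_{li}\,\iota e_i\pmod{V_t}.$$

Assumption 2) and (5) therefore give

$$\dim A_t-\dim V_t\le\operatorname{rank}B_1[S\setminus J,S^c]\le\operatorname{rank}M[S^c,S]\le h.$$

Lemma 3 applies with $q=h+k$ and $\nu=h\le q-1$. It yields

$$m\le\frac{q(q+1)}2+(q-1)(4q+1)<\frac92q^2.$$

Thus $h+k>\sqrt{2m}/3$ for every ordering $O'$.

**Part (d).** Assumption 1) clearly holds almost everywhere. Also almost everywhere, $J$ is the set of nodes that receive an edge whose coefficients are not required to agree. Fix this set $J$ and a set of nodes $S$.

Let $\mu$ be the largest number of edges from $S^c$ to $S\setminus J$ no two of which share an endpoint. A nonzero minor of $B_1[S\setminus J,S^c]$ has a nonzero term in its expansion, and that term gives such a set of edges. So this matrix has rank at most $\mu$.

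Now give coefficient 1 to $\mu$ such edges in both populations, set all other coefficients to zero, and choose distinct variance ratios. The networks are then identical. So $f_l$ and $\lambda_l$ are defined for every node, and (9) gives $Mf_l=\lambda_lf_l$. For a chosen edge $i\to l$, we have $f_i=e_i$ and $f_l=e_l-e_i$. Hence

$$Me_l=\lambda_le_l+(\lambda_i-\lambda_l)e_i.$$

Consider the $\mu\times\mu$ minor of $M$ whose rows are the parents and whose columns are the children in the chosen edges. By the last display, it is nonzero at this parameter value. It is a rational function of the free parameters, so it is nonzero almost everywhere. Thus $\operatorname{rank}M[S^c,S]\ge\mu$ almost everywhere. There are finitely many sets $S$, so assumption 2) holds almost everywhere. □

## References

Bystrova, D., Devijver, E., 2026. Constraint-based difference graph discovery in a linear setting. arXiv:2606.13947.

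Dewilde, P., van der Veen, A.-J., 1998. *Time-Varying Systems and Computations*. Kluwer.

Horn, R.A., Johnson, C.R., 2013. *Matrix Analysis*, 2nd ed. Cambridge University Press.

Hoyer, P.O., Shimizu, S., Kerminen, A.J., Palviainen, M., 2008. Estimation of causal effects using linear non-Gaussian causal models with hidden variables. *International Journal of Approximate Reasoning* 49, 362–378.

Ledermann, W., 1937. On the rank of the reduced correlational matrix in multiple-factor analysis. *Psychometrika* 2, 85–93.

Li, P., 2026. Common-DAG support from targeted covariance changes under confounding. arXiv:2611.15052.

Rothenhäusler, D., Heinze, C., Peters, J., Meinshausen, N., 2015. backShift: Learning causal cyclic graphs from unknown shift interventions. *Advances in Neural Information Processing Systems* 28.

Taeb, A., Gamella, J.L., Heinze-Deml, C., Bühlmann, P., 2021. Learning and scoring Gaussian latent variable causal models with unknown additive interventions. arXiv:2101.06950.

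Wang, A.L., Jiang, R., 2021. New notions of simultaneous diagonalizability of quadratic forms with applications to QCQPs. arXiv:2101.12141.

Wang, Y., Squires, C., Belyaeva, A., Uhler, C., 2018. Direct estimation of differences in causal graphs. *Advances in Neural Information Processing Systems* 31.

Zhang, H., et al., 2021. Gaussian Bayesian network comparisons with graph ordering unknown. *Computational Statistics & Data Analysis* 157, 107156.
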